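# THE KNAPSACK PROBLEM: THE WORTH OF REMEMBERED BOUNDS IN LEXICOGRAPHIC ENUMERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glover's 1965 report on the knapsack problem suggests that the enumeration of Gilmore and Gomory should keep the bounds it finds for residual problems and use them again. We ask whether this device makes enumeration as economical as dynamic programming. For *n* variables, integer weights and capacity *b*, we show that enumeration with Glover's fractional test and a table of remembered bounds expands at most $n\exp(O(b^{1/3}))$ nodes. Without the table, $\exp(\Omega(b^{1/2}))$ nodes may be needed. The exponent 1/3 is exact, both for zero-one and for unbounded variables. There are problems, with prices of $O(n\log n)$ digits, in which the first solution generated is optimal and a single residual problem is nevertheless expanded $\exp(\Omega(b^{1/3}))$ times. The upper bound comes from counting the solutions that can be optimal when only the ranking of the price-to-weight ratios is known.

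## Form of the Problem.

We consider the problem

$$(1)\qquad \text{Maximize } cx\quad\text{subject to}\quad ax\le b,\quad 0\le x_i\le\alpha_i,\quad x\text{ integer}.$$

The weights $a_1,\dots,a_n$ and the capacity $b$ are positive integers, the prices $c_i$ are positive, and each $\alpha_i$ is a positive integer or $\infty$. The variables are ranked so that $c_1/a_1\ge\dots\ge c_n/a_n$. We write $[z]$ and $\langle z\rangle$ for $z$ rounded down and up, and $y\succ x$ when $y$ is lexicographically larger than $x$.

Gilmore and Gomory [7] solved (1), with unbounded variables, by generating solutions in lexicographically decreasing order. Glover [8] gave six theorems for shortening such an enumeration. Between the fifth and the sixth he added a remark: a bound found for the last $n-s$ variables stays valid whenever they are met again with no more room than before. Of all his proposals this is the one that borrows from dynamic programming, which disposes of (1) with at most $n(b+1)$ subproblems. It is natural to ask whether the remark brings the enumeration down to a polynomial in $n$ and $b$, and if not, how far it does bring it.

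Related devices have since appeared in dynamic programming with bounds [12], in constraint programming [3], and in branch and bound on decision diagrams [5]. Martelli [11] showed that heuristic search in specially built graphs may reopen nodes exponentially often. For the knapsack problem, however, we know of no determination of the worst case of Glover's device. The lower bounds of Chvátal [4] and of Jukna and Schnitger [10] do not decide it. Their models include dynamic programming, so they cannot give superpolynomial bounds when $b$ is polynomial in $n$.

We first state the method exactly and then determine the order of the logarithm of its worst case. All proofs are in the appendix.

## Glover's Method.

A *node* of level $s$ is a feasible assignment $x=(x_1,\dots,x_s)$. Its *residual* is $r=b-ax$, and its *state* is $(s,r)$. Glover's fractional bound for this state is

$$L_s(r)=\max\Big\{\sum_{i>s}c_iz_i:\ \sum_{i>s}a_iz_i\le r,\ \ 0\le z_i\le\min(\alpha_i,[r/a_i]),\ z\text{ real}\Big\},$$

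with $L_n(r)=0$. In his notation, $M^*=cx+L_s(r)$.

The method keeps the best value $M$ found so far, initially $-1$, and a table of entries $(s,r,u)$, initially empty. Let $U_s(r)$ be the least of $L_s(r)$ and all $u$ for which the table has an entry $(s,r',u)$ with $r'\ge r$. We begin by examining the empty node. A node $x$ with state $(s,r)$ is examined as follows.

1. If $s=n$, replace $M$ by $\max(M,cx)$ and return 0.
2. Otherwise apply the *test* $cx+U_s(r)>M$. If it fails, return $U_s(r)$.
3. If it succeeds, *expand* $x$. For $t=\min(\alpha_{s+1},[r/a_{s+1}]),\dots,1,0$ in turn, examine $(x,t)$, and let $u_t$ be the value returned. Put $u=\max_t(tc_{s+1}+u_t)$, enter $(s,r,u)$ in the table, and return $u$.

Glover describes the device only in words, and this is our reading of it. The value entered is the largest value among the solutions completed and the tests failed below $x$, which is the bound he recommends. "The method" will always mean these three steps, without his other reductions. A node has at most $b+1$ successors, so we measure work by the number of nodes expanded.

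For comparison, suppose that the table is omitted. If the weights are distinct, the nodes of each level correspond to distinct partitions of integers not exceeding $b$, so there are at most $\exp(O(b^{1/2}))$ of them. The exponent 1/2 is attained.

**Example.** Let $a_i=c_i=2i$ and $b=n(n+1)+1$, with unbounded variables. Every zero-one node of level at most $n-2$ leaves room for both of the last two variables, so that $L_s(r)=r$. No solution has the odd value $b$. Hence, without the table, at least $2^{n-2}$ nodes are expanded.

## Relations Governing the Number of Nodes.

Regard variable $i$ as $\min(\alpha_i,[b/a_i])$ *copies* of weight $a_i$, and list all copies in order of $i$. A solution $x$ *takes* the first $x_i$ copies of variable $i$ and *leaves* the rest. An *exchange* for $x$ consists of a nonempty set of left copies and a set of taken copies of the same total weight, with every one of the former preceding every one of the latter. Making the exchange gives a lexicographically larger solution of the same weight and no smaller value. A feasible solution with no exchange will be called *exchange-free*.

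**Theorem 1.** There is an absolute constant $C$ such that every problem (1) has at most $\exp(Cb^{1/3})$ exchange-free solutions.

The bound does not involve $n$ or the $\alpha_i$. Exchanges of this kind underlie the proximity theorems of Chen, Lian, Mao and Zhang [2] and of Jin [9], which limit the difference between an optimal solution and the greedy one in terms of the largest weight. We borrow from them the use of progressions in subset sums and the division of the list by numbers of distinct weights. What Theorem 1 adds is a count of all exchange-free solutions in terms of the capacity, with no logarithmic factor lost in the exponent.

**Theorem 2.** Every node expanded by the method becomes an exchange-free solution when completed with zeros. Hence at most $n\exp(Cb^{1/3})$ nodes are expanded.

The table therefore lowers the exponent from 1/2 to 1/3. The next theorem shows that better bounds cannot lower it further.

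**Theorem 3.** For every $n\ge2$ there are weights, a capacity $b\le n^3$, and integer prices of $O(n\log n)$ digits with the following property. Whatever the $\alpha_i$, at least $\binom{n}{[n/2]}/n^2$ feasible solutions are each strictly better than all lexicographically larger feasible solutions. The method expands at least this many nodes.

The weights are consecutive large integers, as in the example of Avis reported in [4]. A small problem shows the pattern.

**Example.**

Maximize $\quad 82x_1+89x_2+94x_3+100x_4+105x_5+110x_6$

subject to $\quad 11x_1+12x_2+13x_3+14x_4+15x_5+16x_6\le40$

and $\alpha_i=1$ for all $i$.

The solutions that fill the knapsack use the variables $\{1,3,6\}$, $\{1,4,5\}$ and $\{2,3,5\}$. They are met in this order and have values 286, 287 and 288. No other solution exceeds 283.

Consider any algorithm that generates solutions in lexicographically decreasing order and omits only those no better than the best it has generated. By Theorem 3 it may have to improve $M$ as many as $\exp(\Omega(b^{1/3}))$ times, however sharp its tests. By Theorem 1 it never does so more than $\exp(Cb^{1/3})$ times, since an improving solution is exchange-free. The same two theorems measure the information contained in the ranking.

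**Corollary to Theorems 1 and 3.** Given only $a$, $b$, the $\alpha_i$ and the ranking, there is a list of at most $\exp(Cb^{1/3})$ solutions that contains an optimum for every price vector consistent with the ranking. For the weights and capacity of Theorem 3, with all $\alpha_i=1$, every such list has at least $\binom{n}{[n/2]}/n^2$ members.

One might suppose that the difficulty in Theorem 3 is only a poor starting solution, and that with $M$ optimal from the outset each state would be expanded just a few times. This is not so.

**Theorem 4.** For every even $m\ge6$ there is a zero-one problem, and also a problem in unbounded variables, with $n=2m+4$, $b\le14m^3$ and integer prices of $O(m\log m)$ digits, such that

(i) the first solution generated by the method is optimal, and

(ii) the method expands at least $\binom{m}{m/2}/m^2$ nodes having one and the same state.

The cause lies in the table. When the bound for one state falls, entries computed from the old bound remain valid but out of date. Each is corrected only when a test happens to succeed at its state. In our problems the first half of the variables presents the middle state with a long increasing sequence of values $cx$. The second half is a mirror image of the first, and it makes the bound for that state fall just slowly enough for the next test to succeed.

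The mirror uses half of the variables. For zero-one problems of polynomial capacity this loss cannot be avoided.

**Theorem 5.** If all $\alpha_i=1$ and the first solution generated is optimal, the method expands at most $6(b+1)2^{n/2}$ nodes.

Thus for zero-one problems with $b\le14n^3$ the worst case is, up to polynomial factors, $2^n$ in general and $2^{n/2}$ when the first solution is optimal.

## Conclusion.

Among problems with capacity at most $b$ and at most $b$ variables, the greatest number of nodes expanded by the method is $\exp(\Theta(b^{1/3}))$. This remains true if we admit only zero-one problems or only unbounded ones, and in either case if we require the first solution to be optimal. Glover's remark therefore changes the order of growth of the enumeration, but does not make it polynomial in $n$ and $b$.

Long prices are essential to the lower bounds. Successive nodes expanded at one state have increasing values $cx$, by Lemma 1 below. With integer prices and optimal value $P$, there are consequently at most $n(b+1)(P+1)$ expansions. We have not determined the constant in the exponent, nor whether Theorem 4 survives when all of Glover's other reductions are applied at every node.

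## APPENDIX

Say that a node has been *passed* once the examination of that node, or of one of its initial segments, is finished. When a node $x$ is examined, every node $y\succ x$ of the same level has been passed.

**Lemma 1.** The bound $U_s(r)$ is nondecreasing in $r$ and never increases with time. Moreover, at all times:

(i) $U_s(r)\ge tc_{s+1}+U_{s+1}(r-ta_{s+1})$ for every $t$ allowed in step 3, and the same holds for $L$. Hence $U_s(r)$ is at least the optimal integer value of the residual problem.

(ii) If a node $y$ of level $s$ has been passed, then $cy+U_s(b-ay)\le M$.

*Proof.* The first assertion is immediate. Inequality (i) holds for $L$, because $t$ followed by a fractional solution for $(s+1,r-ta_{s+1})$ is a fractional solution for $(s,r)$. Now take an entry $(s,r',u)$ with $r'\ge r$. A returned value is at least the value of $U$ for its state from then on. Therefore

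$$u\ge tc_{s+1}+U_{s+1}(r'-ta_{s+1})\ge tc_{s+1}+U_{s+1}(r-ta_{s+1}),$$

which proves (i).

By induction on $n-s$, the value $u$ returned by a node $x$ satisfies $cx+u\le M$ on its return. This gives (ii) for a node whose examination is finished, and (i) carries it to all extensions of that node. ∎

We use one outside result, due to Szemerédi and Vu [13, Theorem 7.1 with $d=1$].

> There are constants $C_0\ge1\ge c_0>0$ with the following property. If $A\subseteq\{1,\dots,H\}$, and $l$ is a positive integer with $l\le|A|/2$ and $l|A|\ge C_0H$, then the sums of $l$ distinct members of $A$ contain an arithmetic progression of at least $c_0l|A|$ terms.

The next lemma is Lemma 3.1 of [2] without its logarithm, for weights within a factor of two. A closely related statement is Theorem 6.1 of [6]. We claim no novelty for the lemma and include a proof for completeness. The removal of near divisors follows [1].

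**Lemma 2.** There is a constant $K\ge1$ with the following property. Let $D$ be a positive integer and $t\ge K\sqrt D$. Let $A$ be a set of at least $t$ integers in $[D,2D)$, and $B$ a list of at least $KD/t$ integers in $[D,2D)$. Then a nonempty subset of $A$ and a sublist of $B$ have the same sum.

*Proof.* We may take $t=|A|$. Put

$$\Lambda=\max(8C_0,16/c_0),\qquad K=14\Lambda,\qquad H=2D,\qquad \eta=H/t\ge2.$$

The hypothesis on $t$ gives $t\ge32\Lambda\eta$.

Start with $A'=A$ and $g=1$. Suppose that for some integer $f\ge2$ fewer than $4\Lambda\eta/g$ members of $A'$ are nonmultiples of $f$. Then discard those members, divide the rest by $f$, replace $g$ by $gf$, and repeat. At most $8\Lambda\eta\le t/2$ members are discarded in all. Since $A'\subseteq[1,H/g]$, we always have $g\le2\eta$, so the process stops. At the end, with $Y=\Lambda\eta/g$, every $f\ge2$ has at least $4Y$ nonmultiples in $A'$.

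Split $A'$ into $A_1$ and $R$ by tossing a fair coin for each member. We ask that $|A_1|\ge t/8$, and that $R$ contain at least $Y$ nonmultiples of each $f$ with $2\le f\le Y$. By Hoeffding's inequality this fails with probability at most $e^{-t/16}+Ye^{-Y/2}<1$. Fix a split for which it holds.

Let $l=\langle\Lambda\eta\rangle$. Then $l\le2\Lambda\eta\le|A_1|/2$ and $l|A_1|\ge C_0H$. The sums of $l$ members of $A_1$ therefore contain a progression of at least $c_0lt/8\ge2H$ terms. These terms lie in $[1,lH/g]$, so the common difference satisfies $d\le16\eta/(c_0g)\le Y$.

Some set of at most $d-1$ members of $R$ has subset sums in every residue class modulo $d$. To see this, choose members one at a time. If the set of residues obtained so far is incomplete, its stabilizer consists of the multiples of some divisor $f\ge2$ of $d$. An unused nonmultiple of $f$ is available, and choosing it enlarges the set of residues.

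We can thus shift the progression onto the multiples of $d$. Multiplying by $g$, we find that the subset sums of $A$ include $2H$ consecutive positive multiples of $\delta=gd\le\Lambda\eta$. The first of them is at most $(l+d)H\le6\Lambda\eta D$.

Any $\delta$ integers contain a nonempty block whose sum is divisible by $\delta$. Remove such blocks from $B$ until fewer than $\delta$ members remain. Each block has sum less than $\delta H$, and together they have sum at least

$$D(|B|-\delta)\ge D(K\eta/2-\Lambda\eta)=6\Lambda\eta D.$$

Some partial sum of the blocks is therefore one of the $2H$ multiples. ∎

**Proof of Theorem 1.** We use the following estimate, valid for $1/4\le\theta\le3/4$:

$$(2)\qquad \text{there are at most }\exp(6k^\theta y^{1-\theta})\text{ multisets of at most }k\text{ members from }y\text{ values.}$$

For positive integers $k$ and $y$, it follows from $\binom{y+k}{k}\le(1+y/k)^k(1+k/y)^y$ and the inequality $\ln(1+z)\le z^\gamma/\gamma$, used with $\gamma=1-\theta$ and $\gamma=\theta$. It extends to real upper bounds $k$ and $y$ by monotonicity.

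In an exchange-free solution the taken copies of each weight $w$ precede the left copies of that weight. We may thus delete all but the first $[b/w]$ copies of weight $w$.

Fix a power of two $D\le b$, and consider only the list of copies with weights in $[D,2D)$. It has at most $b$ members, of which at most $k=b/D$ are taken. Let $F_D$ be the number of patterns that exchange-free solutions produce on this list. Put $q=\langle K\sqrt D\rangle$, and let $\theta$ be $1/4$ or $2/5$.

Given a pattern, we cut the list into three parts.

- Let $p$ be the first position at which the left copies so far show $q$ distinct weights, or the last position if there is none. The *tail* consists of the positions after $p$.
- Reading backward from $p$, let $p'$ be the first position at which the taken copies in $[p',p]$ show $q$ distinct weights, or position 1 if there is none. The *middle* is $[p',p]$.
- The *head* consists of the positions before $p'$.

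There are at most $b^2$ choices of $(p',p)$. Fix one that occurs.

The middle contains at most $2q$ distinct weights, and its pattern is determined by the multiset of weights taken there. By (2), the logarithm of the number of possibilities is $O(k^\theta D^{(1-\theta)/2})$.

If the tail is nonempty, it is preceded by left copies of $q$ distinct weights. By Lemma 2 it contains fewer than $KD/q\le\sqrt D$ taken copies. Number the distinct weights of the tail in order of first appearance, and call these numbers *ranks*. The pattern on the tail is determined by the multiset of ranks taken.

For $i\ge1$, a copy of rank greater than $2^iq$ follows the first appearances of the ranks $1,\dots,2^iq$. Fewer than $\sqrt D\le q$ of these first appearances are taken, so at least $2^{i-1}q$ are left. By Lemma 2, fewer than $2^{1-i}\sqrt D$ taken copies have rank greater than $2^iq$.

Divide the ranks into the groups $[1,2q]$ and $(2^iq,2^{i+1}q]$ for $i\ge1$, calling the first group 0. Group $i$ has at most $2^{i+1}q$ ranks and at most $k_i=\min(k,2^{1-i}\sqrt D)$ taken copies. Apply (2) with exponent $3/4$ to each group. The logarithm of the number of tails is at most

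$$6\sum_{i\ge0}k_i^{3/4}(2^{i+1}q)^{1/4}\le6\sum_{i\ge0}k^\theta(2^{1-i}\sqrt D)^{3/4-\theta}(2^{i+1}q)^{1/4}=O(k^\theta D^{(1-\theta)/2}).$$

The series converges because $\theta<1/2$.

The head is treated in the same way, reading backward and interchanging "taken" and "left." If it is nonempty, it is followed by taken copies of $q$ distinct weights. It then has fewer than $\sqrt D\le q\le k$ left copies, so the same numbers $k_i$ apply.

We conclude that

$$\ln F_D\le2\ln b+O(b^\theta D^{(1-3\theta)/2}).$$

For $D\le b^{2/3}$ take $\theta=1/4$, which gives the term $b^{1/4}D^{1/8}$. For larger $D$ take $\theta=2/5$, which gives $b^{2/5}D^{-1/10}$. Both series over powers of two are geometric, with sum $O(b^{1/3})$. The terms $2\ln b$ contribute $O(\ln^2b)$. Since a solution is determined by its patterns for all $D$, the theorem follows. ∎

**Proof of Theorem 2.** Suppose that a node $x$ of level $s$, completed with zeros, has an exchange. A left copy that precedes a taken copy belongs to a strictly earlier variable. The exchange therefore gives a node $y\succ x$ of level $s$ with $ay=ax$. By the ranking, $cy\ge cx$.

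When $x$ is examined, $y$ has been passed. Lemma 1 gives

$$cx+U_s(b-ax)\le cy+U_s(b-ay)\le M,$$

so $x$ is not expanded. Now apply Theorem 1 at each of the levels $0,\dots,n-1$. ∎

**Proof of Theorem 3.** Let $h=[n/2]$, and let $T$ be a most frequent sum of an $h$-element subset of $\{1,\dots,n\}$. Put

$$N=n^2,\quad E=n^n,\quad \mu=3NE,\quad a_i=N+i,\quad b=hN+T,\quad c_i=Ea_i+\mu-n^{n-i}.$$

The ratios strictly decrease, because $(\mu-E)/(N+i)>\mu/(N+i+1)$.

A feasible solution takes at most $h$ copies. One with $ax=b$ takes exactly $h$, and at least $\binom nh/n^2$ zero-one solutions are of this kind. Every solution with $ax=b$ has value

$$Eb+h\mu-\sum_i x_in^{n-i}.$$

The last sum is the number with digits $x_1,\dots,x_n$ in base $n$. It is less than $E$, and it decreases as $x$ decreases lexicographically. A solution with $ax<b$ has value at most $E(b-1)+h\mu$. Thus each solution with $ax=b$ is better than all lexicographically larger solutions.

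By Lemma 1(i), every proper initial segment of such a solution is expanded. The segments of level $n-1$ are distinct, since the solutions have equal weights. ∎

**Proof of the Corollary.** The lexicographically largest optimum is exchange-free, and the set of exchange-free solutions depends on the prices only through the ranking. This proves the first statement.

For the second, let $\bar x$ be a zero-one solution with $a\bar x=b$ in the preceding proof. The prices $Ea_i+\mu+\bar x_i$ give the same ranking and make $\bar x$ the only optimum. ∎

**Proof of Theorem 4.** We treat both versions together. Either all $\alpha_i=1$ or all $\alpha_i=\infty$.

*(a) The problem.* Put

$$h=m/2,\quad N=2m^2,\quad b=6\big(mN+h(2m+1)\big)+5,$$

$$E=(m+1)^m,\quad \mu=3NE,\quad \rho=2m\mu,\quad \lambda=2b\rho,\quad V=\lambda(b-5)+m\mu+5\rho.$$

The variables, in order, are these.

- A variable $x_*$ of weight $b-12$ and price $V-1-\gamma\rho$. Here $\gamma=7$ in the zero-one version and $\gamma=12$ in the unbounded version.
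- *Main* variables $x_0,\dots,x_{2m}$, with $a_i=6(N+i)$ and $c_i=\lambda a_i+\mu+d_i$. Here $d_0=-E$, and for $1\le i\le m$,
$$d_i=-(m+1)^{m-i},\qquad d_{2m+1-i}=+(m+1)^{m-i}.$$
- Two *final* variables, of weights 3 and 4 and prices $3\rho$ and $4\rho$.

The ratio of $x_*$ exceeds $\lambda+\rho$. The main ratios lie between $\lambda$ and $\lambda+\rho$, and they decrease because $(\mu-E)/(N+i)>(\mu+E)/(N+i+1)$. The variables are therefore correctly ranked.

A vector of main variables with weight $w\le b$ takes exactly $[w/6N]\le m$ copies. Its value lies between $\lambda w$ and $\lambda w+\rho$, and it satisfies $|\sum d_ix_i|\le mE<\rho-1$.

The first solution generated has $x_*=1$, puts weight $\gamma$ on the final variables, and has value $V-1$. No solution with $x_*=1$ is better. If $x_*=0$, the main weight is either $b-5$ or at most $b-11$. The value is then at most

$$\lambda(b-5)+m\mu+mE+4\rho\qquad\text{or}\qquad\lambda(b-11)+\rho+\rho b,$$

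respectively, and both are less than $V-1$. This proves (i). From the first solution onward, $M=V-1$.

*(b) Marked states.* Call $\xi=(x_1,\dots,x_m)$ the *front*. Write the remaining main variables as the *back* string $\sigma$, where $\sigma_i=x_{2m+1-i}$. The method fixes $\sigma_m$ first and $\sigma_1$ last. All strings below are understood to respect the bounds $\alpha_i$, and $\xi_{\le j}$ denotes the first $j$ entries of $\xi$.

Put $\phi(\xi)=\sum\xi_i(m+1)^{m-i}$. On strings with entries at most $m$, this function preserves lexicographic order and is less than $E$.

Let $T$ be a most frequent sum of an $h$-element subset of $\{1,\dots,m\}$. By symmetry we may take $T\le h(m+1)/2$. Let

$$\mathcal F=\Big\{\xi:\ \sum\xi_i=h,\ \sum i\xi_i=T\Big\},\qquad\text{so that}\qquad|\mathcal F|\ge\binom mh/m^2.$$

A front in $\mathcal F$ has weight $W=6(hN+T)$. Since weight determines the number of copies, a back string has weight $b-5-W$ exactly when it belongs to $\mathcal F$.

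The sums of $(h-1)$-element subsets of $\{1,\dots,m\}$ take every value from $h(h-1)/2$ to $(h-1)(3h+2)/2$. This range includes $T$, because $h\ge3$. Hence there is a front $\xi^0$ that, together with $x_0=1$, also has weight $W$.

Let $\zeta\in\mathcal F$ and $0\le j\le m$. Start from $x_*=0$ and any assignment of $x_0,\dots,x_m$ with weight $W$, and fix the back entries $\zeta_m,\dots,\zeta_{j+1}$. We call the resulting state $\omega=(s,r)$ *marked through* $\zeta$, with *height* $j$. We write $U(\omega)$ and $L(\omega)$ for its bounds.

Let $\Pi(\omega)$ be the set of back strings $(\sigma_1,\dots,\sigma_j)$ of weight $r-5$. For $\sigma\in\Pi(\omega)$ put

$$v(\sigma)=\sum_{i\le j}c_{2m+1-i}\,\sigma_i+5\rho.$$

If $\sigma\in\Pi(\omega)$, then $(\sigma,\zeta_{j+1},\dots,\zeta_m)\in\mathcal F$. So for $j\ge1$, fixing $\sigma_j$ at $\omega$ leads to another marked state.

There is one marked state $\omega^+$ of height $m$, and $\Pi(\omega^+)=\mathcal F$. There is one marked state $\omega^0$ of height 0. Its residual is 5, and $L(\omega^0)=5\rho$, which is $v$ of the empty string.

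Every node $x$ with a marked state $\omega$ has $x_*=0$. If its front is $\xi$ and its fixed back entries are $\tau=(\tau_{j+1},\dots,\tau_m)$, then for $\sigma\in\Pi(\omega)$,

$$cx+v(\sigma)=V-x_0E-\phi(\xi)+\phi(\sigma,\tau).$$

Consequently

$$(3)\qquad cx+v(\sigma)>M\quad\text{if and only if}\quad x_0=0\ \text{ and }\ (\sigma,\tau)\succeq\xi.$$

*(c) At a marked state $\omega$, at any time, either $U(\omega)=v(\sigma)$ for some $\sigma\in\Pi(\omega)$, or the test has the same outcome for all nodes with state $\omega$.*

Consider the levels at which $x_*$ is fixed. Call a number *regular* at such a level if it equals $cz+\rho g$, where $z$ is an integer vector of the main variables not yet fixed, within their bounds, and $g$ is an integer with $0\le g\le b$.

The fractional optimum defining $L_s(r)$ either fills $r$ with main variables, or sets them all at their integer bounds and gives the final variables an integral total weight. So $L_s(r)$ is either at least $\lambda r$ or regular. A value at least $\lambda r$ is never returned in step 2 by a node with $x_*=0$, since then $cx+\lambda r\ge\lambda b>M$. At a node with $x_*=1$ no main variable fits, so $L_s(r)$ is regular.

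Once all main variables are fixed, every returned value is $\rho g$ with $g$ an integer between 0 and $r$. By induction on time, every value returned or entered at the levels under consideration is regular.

Now let $\omega=(s,r)$ be marked. If $U(\omega)\ge\lambda r$, every test at $\omega$ succeeds. Otherwise $U(\omega)=cz+\rho g$ is regular, and $az$ and $r-5$ are multiples of 6. There are three cases.

- If $az>r-5$, then $U(\omega)>\lambda r$, and every test succeeds.
- If $az<r-5$, then $cx+U(\omega)\le\lambda(b-11)+\rho+\rho b<M$, and every test fails.
- If $az=r-5$, then $z$ is a string $\sigma\in\Pi(\omega)$, and $U(\omega)=v(\sigma)+(g-5)\rho$. Since $|cx+v(\sigma)-V|<\rho-1$, the outcome is independent of $x$ unless $g=5$.

This proves (c).

*(d) If a node $x$ with $x_0=0$ and front $\xi$ is expanded at a marked state $\omega$ of height $j$, then $\xi_{\le j}\in\Pi(\omega)$.*

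Let $\omega$ be marked through $\zeta$, and put $\tau^0=(\zeta_{j+1},\dots,\zeta_m)$. The node with $x_*=0$, $x_0=1$, front $\xi^0$ and back entries $\tau^0$ has state $\omega$. It has been passed when $x$ is tested. By Lemma 1(ii) the test now fails for that node, while it succeeds for $x$. So (c) gives $U(\omega)=v(\sigma)$ for some $\sigma\in\Pi(\omega)$, and (3) gives $\sigma\succeq\xi_{\le j}$.

Suppose that $\sigma\succ\xi_{\le j}$. Consider the node with $x_*=x_0=0$, front $(\sigma,\tau^0)\in\mathcal F$ and back entries $\tau^0$. It has state $\omega$ and has also been passed. Yet by (3) the test with bound $v(\sigma)$ succeeds for it, contrary to Lemma 1(ii). Hence $\sigma=\xi_{\le j}$.

*(e) The bounds fall slowly.* Say that a front $\xi$ is *opened* when the expansion of the node $(x_*,x_0,\xi)=(0,0,\xi)$ begins. Fronts are opened in decreasing order, after all nodes with $x_0\ge1$ have been passed. For $\omega$ marked and of height $j$, call $\sigma\in\Pi(\omega)$ *alive* as long as $\sigma\prec\xi_{\le j}$ for every front $\xi$ opened so far. We claim that

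$$(4)\qquad U(\omega)\ge v(\sigma)\quad\text{as long as }\sigma\text{ is alive.}$$

First, $L(\omega)\ge v(\sigma)$, by Lemma 1(i) for $L$ and the equality $L(\omega^0)=5\rho$.

Next, consider an entry at the level of $\omega=(s,r)$ with residual $r'>r$. The residuals at this level are 12 or are congruent to 5 modulo 6, and $r$ is 5 or exceeds 12. Hence $r'\ge r+6$. This leaves room for $\sigma$ and one copy of each final variable. By Lemma 1(i) the entry is at least $v(\sigma)+2\rho$.

It remains to consider entries made at $\omega$ itself while $\sigma$ is alive. We use induction on $j$.

If $j=0$, the empty string is alive only while no front has been opened. Every node examined at $\omega^0$ in that period has $x_0\ge1$. It fails the test, by (3) and $U(\omega^0)\le5\rho$. So no entry is made.

Let $j\ge1$, and suppose that a node $x$ makes an entry at $\omega$ while $\sigma$ is alive. Let $\omega'$ be the marked state reached by fixing $\sigma_j$, and let $\sigma'=\sigma_{\le j-1}\in\Pi(\omega')$. We show that $\sigma'$ is alive.

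If $x_0\ge1$, no front has been opened, so this is clear. If $x_0=0$, the front $\xi$ of $x$ is the smallest opened so far, and $\sigma\prec\xi_{\le j}$. By (d), $\sigma$ and $\xi_{\le j}$ both belong to $\Pi(\omega)$. They have equal weights, and so cannot differ in their last entry alone. Thus $\sigma'\prec\xi_{\le j-1}$, and again $\sigma'$ is alive.

By the induction hypothesis, the successor $(x,\sigma_j)$ returned at least $v(\sigma')$. The entry made by $x$ is therefore at least $v(\sigma)$. This proves (4).

*(f) The count.* Let $\xi\in\mathcal F$, and let $x=(0,0,\xi)$, which has state $\omega^+$. Whenever $x$ or one of its initial segments is tested, all fronts opened so far are larger than $\xi$. So $\xi$, regarded as a member of $\Pi(\omega^+)$, is alive at that time. By (3) and (4),

$$cx+U(\omega^+)\ge cx+v(\xi)>V-1\ge M.$$

By Lemma 1(i), the test succeeds at each initial segment in turn, and then at $x$. All $|\mathcal F|$ of these nodes are expanded, and all have state $\omega^+$. This proves (ii). ∎

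**Proof of Theorem 5.** By the time any entry is made, $M$ has its final value. A later expansion at the same state, by a node $x$, begins with $U_s(r)>M-cx$ and ends by entering a value at most $M-cx$. Hence the values entered at each state strictly decrease.

By induction on time, each value entered at level $s$ has the form

$$\sum_{s<i\le s'}c_iz_i+L_{s'}(r'),\qquad z_i\in\{0,1\},\quad s'\le n,\quad r'\in\{0,\dots,b\}.$$

There are at most $(b+1)2^{n-s+1}$ such numbers, and at most $b+1$ states of level $s$. Put $G=(b+1)2^{(n+1)/2}$. The number of nodes expanded at level $s$ is then at most $\min(2^s,G^2/2^s)$. The sum over $s$ is at most $4G\le6(b+1)2^{n/2}$. ∎
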